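# Congestion Minimization for Service Chain Routing on Trees and Fat-Trees With Competitive Ratios Independent of Network Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Service chains can be routed online with $O(\log m)$-competitive congestion in any network with $m$ links, provided that no single request can exceed the optimal congestion by itself. The matching lower bound comes from plain routing, so it does not cover trees and fat-trees, where plain routing is easy. We ask what the chains themselves cost on these networks. We keep the same assumption and consider permanent requests and $K$ network functions with fixed placement, each used at most once per chain. The demands within one request differ by a factor of at most $D$. On trees of depth $h$, we give a deterministic $O(h\log(hKD))$-competitive algorithm. This ratio is optimal, even for randomized algorithms, when $h\le (KD)^{1/10}$ and $K\ge h\log_2(KD)$. On three-tier fat-trees with endpoints and functions at the hosts, we obtain $O(\log(KD))$, which is optimal on large fat-trees when $K\ge\log_2(KD)$. On trees of unrestricted depth, the optimal ratio for constant $D$ is $\Theta(K)$.**

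***Index Terms*—Network function virtualization, service chain routing, online algorithm, congestion, fat-tree.**

## I. Introduction

With network function virtualization (NFV), an operator runs firewalls, encoders and similar functions as software, often at many locations. A service chain request names a source, a destination and a sequence of functions. The orchestrator must pick an instance of each function and route the traffic through them, without knowing which requests will follow.

Gao and Rouskas [1] solved this problem with an $O(\log m)$ competitive ratio for congestion, assuming that no single request can exceed the optimal congestion. They established optimality by taking the chains to be empty, which leaves virtual circuit routing [2]. On a tree, however, a request with an empty chain has only one route. On the fat-tree, the data center topology of their experiments, such requests are also easy to route. On these networks the difficulty lies in choosing the instances. Their experiments use thousands of hosts but only ten function types, which suggests a question: *on trees and fat-trees, is the competitive ratio governed by the size of the network or by the number of function types?*

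We show that, as long as the functions change the traffic volume by a bounded factor, the network size drops out. Let $K$ be the number of function types, each used at most once per chain. Let $D$ bound the ratio between any two demands of the same request. Under the single-request assumption of [1], we prove the following bounds.

| Network | Deterministic upper bound | Randomized lower bound |
|---|---|---|
| Three-tier fat-trees, with endpoints and functions at hosts | $O(\log(KD))$ | $\Omega(\log(KD))$, if $K\ge\log_2(KD)$ |
| Trees of depth $h$ | $O(h\log(hKD))$ | $\Omega(h\log(KD))$, if $h\le (KD)^{1/10}$ and $K\ge h\log_2(KD)$ |
| All trees | $O(KD)$ | $K/2$, even for $D=1$ |

The upper bounds hold for every placement and, on trees, for arbitrary degrees and capacities. The lower bounds hold for suitable placements on sufficiently large networks. A new length function is needed, because the one in [1] loses a factor $\Omega(\log m)$ on a star with a single function.

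Section II discusses earlier work, and Section III gives the model. Section IV presents and analyzes the algorithm for trees of depth $h$. Section V treats stars, fat-trees and trees of unrestricted depth, and Section VI concludes.

## II. Related Work

Aspnes *et al.* [2] gave an $O(\log m)$-competitive algorithm for virtual circuit routing. We use their exponential potential and their doubling technique. Awerbuch, Azar and Plotkin [3] applied exponential prices to admission control, and our price for passing traffic out of a subtree plays the role of their rejection threshold.

In online load balancing, Azar, Naor and Rom [4] proved a logarithmic lower bound by repeatedly halving the set of eligible machines. Our lower bounds build on this adversary. Bar-Noy, Freund and Naor [5] obtained constant ratios when the eligible sets follow a server hierarchy, in a model without chains or link capacities. Im *et al.* [6] proved a logarithmic lower bound for heterogeneous machines with only logarithmically many resource dimensions. Our encoding of leaf addresses by functions is similar in spirit.

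For service chains, Lukovszki and Schmid [7] obtained a ratio logarithmic in the chain length. Their objective is the number of admitted requests, and only nodes have capacities. Even, Medina and Patt-Shamir [8] also consider admission. Bansal *et al.* [9] minimize congestion when mapping workload graphs onto a network, with online ratios that grow with the network size.

The closest work is [1], whose model we adopt. Its $O(\log m)$ ratio is the best we know of for this model, including on trees and fat-trees. A size-independent ratio for admission, as in [7], does not give one for congestion. An admission algorithm may give up on a small region of the network, whereas we must serve every request and protect every link.

## III. Network Model and Problem Formulation

### A. Network Model

The network is an undirected graph with $n$ nodes, $m$ links, and positive link and node capacities. There are $K\ge2$ functions, each installed at a given set of nodes, called its *hosts*. Except in Section V-B, the network is a rooted tree of depth $h\ge1$.

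### B. Service Chain Request

A request has a source, a destination and a sequence of distinct functions $f_1,\dots,f_k$. It has positive traffic demands $d(0),\dots,d(k)$ and positive processing demands $b(1),\dots,b(k)$.

To route it, we choose a host $x_j$ of each $f_j$. With $x_0$ the source and $x_{k+1}$ the destination, *segment* $j$ carries $d(j)$ along a path from $x_j$ to $x_{j+1}$. Executing $f_j$ puts load $b(j)$ on $x_j$. Requests are permanent, and decisions are final.

Let $a_i$ be the least of the $2k+1$ demands of request $i$. We assume that the largest is at most $Da_i$, where $D$ is known. Different requests may differ in size arbitrarily. The demands of request $i$ sum to at most $Wa_i$, where
$$W=(2K+1)D.$$

### C. Node and Link Resources

Following [1], we attach an artificial leaf to every node that hosts a function. The new *processor edge* takes over the capacity and the processing load of the node. The word *edge* covers both links and processor edges, and $c(e)$ is the capacity of $e$.

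The extended tree has depth at most $H=h+1$. We write $T_v$ for its subtree rooted at a node $v$, and $e_v$ for the link from $v$ to its parent.

### D. Problem Formulation

The congestion of a routing is the largest ratio of load to capacity over all edges. Let $L^*$ be the optimal congestion in hindsight. The *size* of a request is the larger of two numbers: $\sum_jd(j)$ divided by the least link capacity, and $\sum_jb(j)$ divided by the least processor capacity. Let $\delta$ be the largest size of a request. The single-request assumption of [1] is
$$\delta\le L^*. \tag{1}$$

All competitive ratios refer to inputs that satisfy (1). We prove the upper bounds for all inputs, in terms of $\Lambda=\max\{L^*,\delta\}$. The lower bounds use inputs that satisfy (1) and an oblivious adversary.

## IV. Online Routing Algorithm

The algorithm moves a request up the tree. Each node on the way serves part of the chain inside its own subtree and passes the rest to its parent. Two properties make this work. First, each node passes up at most twice the capacity of its parent link, so the losses at different levels add rather than multiply. Second, each node prices edges according to the scarcity of the functions they lead to, which keeps its potential bounded independently of $m$.

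Capacities are always multiplied by the current estimate $\lambda$ of $\Lambda$. In Lemmas 1–3 we assume that $\lambda\ge\Lambda$. Then the optimum loads each edge $e$ by at most $c(e)$, and so does any one request whose segments follow simple paths.

### A. Definitions

*Halves:* Let segment $g$ have the least traffic in a request. The *source half* is based at the source and has functions $f_1,\dots,f_g$ and traffic $d(0),\dots,d(g)$. The *destination half* is based at the destination and has functions $f_k,\dots,f_{g+1}$ and traffic $d(k),\dots,d(g)$.

A half is served by a closed walk from its base. We obtain a valid walk for the request by following the first closed walk, the path from source to destination with traffic $d(g)$, and the second closed walk in reverse.

We renumber each half so that it has functions $f_1,\dots,f_k$ and traffic $d(0),\dots,d(k)$. An index $p$ is a *record* if $d(p)\le d(j)$ for all $j\le p$. Both $0$ and $k$ are records.

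*Calls and Options:* A *call* at $v$ consists of a half based in $T_v$ and a record $p<k$. It means that $f_1,\dots,f_p$ have been executed and the traffic has reached $v$.

An *option* for the call consists of a record $q\ge p$ and hosts $x_{p+1},\dots,x_q$ of $f_{p+1},\dots,f_q$ in $T_v$. Its *tour* is $v,x_{p+1},\dots,x_q,v$, with traffic $d(p),\dots,d(q)$ and the corresponding processing loads. The tour is empty if $q=p$.

If $q<k$, the option *exports* traffic $d(q)$ over $e_v$, which creates a call at the parent with record $q$. At the root we require $q=k$. Once $q=k$, the traffic returns directly to the base.

*Lemma 1:* Suppose that the exports over every link $e$ so far total at most $2c(e)$. Then the calls at $v$ so far, including a pending one, have *reference options* with the following properties. Their tours load every edge $e$ by at most $6c(e)$ in total. Their exports total at most $c(e_v)$, or zero if $v$ is the root.

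*Proof:* See Appendix A. □

*Base Length:* Fix $v$. For each function $f$ hosted in $T_v$, take a maximum flow $F_f$ from $v$ down to the artificial leaves of its hosts in $T_v$, and let $\kappa_f$ be its value. For each edge $e$ of $T_v$, define
$$\mu(e)=\sum_f\frac{F_f(e)}{\kappa_f},\qquad w(e)=\frac{\mu(e)}{c(e)},\qquad \beta(e)=\max_{e'\in P(e)}w(e'), \tag{2}$$
where $P(e)$ is the path from $v$ down to and including $e$. These quantities depend on $v$.

*Length Function and Potential:* Let $l_v(e)$ be the load on $e$ from the tours chosen at $v$, and let $X_v$ be the total export of $v$. Put $M=H^2KW$ and
$$y_v(e)=\exp\frac{l_v(e)}{16c(e)},\qquad len_v(e)=\beta(e)y_v(e),$$
$$\Phi_v=\sum_{e\in T_v}\beta(e)c(e)\bigl(y_v(e)-1\bigr). \tag{3}$$

The export price is $\pi_v=13M/c(e_v)$, with $\pi_v=0$ at the root. A tour with loads $t(e)$ has *length* $\sum_e len_v(e)t(e)$. The *cost* of an option is the length of its tour plus $\pi_v$ times its export.

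*Hot Edges:* An edge is *hot* for $v$ if $y_v(e)\ge Y$, where $Y=(50M)^3$. An option is *admissible* if its tour uses no hot edge.

Forbidding hot edges bounds the load directly, but the reference tours may use these edges. The next lemma, which is the main step, shows that they can be repaired cheaply.

*Lemma 2:* Suppose that $\Phi_v\le26M$, and that some tours at $v$ together load every edge $e$ by at most $6c(e)$. Then their hosts can be changed so that no tour uses a hot edge and their total length is at most $13M+7\Phi_v$.

*Proof:* See Appendix B. □

### B. Online Algorithm

Algorithm 1 answers every call with a cheapest admissible option. Initially, $\lambda$ is the size of the first request and all counters $l_v$ and $X_v$ are zero. A restart cancels the tentative choices for the current request. Earlier requests keep their routes.

**Algorithm 1** Online Service Chain Routing on a Tree

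```
 1: if the size of the request exceeds λ then restart
 2: for each of its two halves do
 3:     v ← base of the half;  p ← 0
 4:     while p < k do
 5:         if the call at v has no admissible option then restart
 6:         choose a cheapest admissible option, with record q
 7:         update l_v and X_v
 8:         if Φ_v + π_v X_v > 26M then restart
 9:         p ← q;  if p < k then v ← parent of v
10: route each segment on the tree path between its endpoints

restart: λ ← 2λ;  set all counters to zero;  go to line 1
```

### C. Performance Analysis

*1) Time Complexity:* We count real arithmetic operations. A maximum flow in a tree takes linear time, so the base lengths for all nodes take $O(hKn)$ time.

Line 6 is a shortest path tour computation, as in [1]. For $j=p+1,\dots,k$ and every node, we compute the least length needed to execute the functions up to $f_j$ and then reach that node. Each $j$ takes two sweeps over $T_v$. One attempt to route a request therefore takes $O(hKn)$ time. By Lemma 3 below, there are at most $1+\log_2(\Lambda/\lambda_0)$ restarts in total, where $\lambda_0$ is the initial estimate.

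*2) Competitive Ratio:* We first bound the potential.

*Lemma 3:* If $\lambda\ge\Lambda$, then every call has an admissible option, and $\Phi_v+\pi_vX_v\le26M$ holds for all $v$ at all times. Hence no restart occurs.

*Proof:* We use induction over the calls, at all nodes, since the counters were last reset. Consider a call at $v$. By induction, $\Phi_v\le 26M$, and $X_u\le2c(e_u)$ for every non-root node $u$.

Lemmas 1 and 2 give options for all calls at $v$ so far, including this one. They are admissible now, and their total cost at the present lengths is at most $26M+7\Phi_v$. Lengths and hot sets only grow. Each of these options was therefore admissible, and no more costly, when its call was made. So the costs of the algorithm's choices, each measured when it was made, sum to at most $26M+7\Phi_v$.

A tour has $t(e)\le c(e)$, and $\exp(x)-1\le2x$ for $x\in[0,1]$. By (3), a chosen tour raises $\Phi_v$ by at most one eighth of its length. With primes denoting values after the call,
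$$8\Phi_v'+\pi_vX_v'\le26M+7\Phi_v\le26M+7\Phi_v'.$$
This completes the induction. □

*Lemma 4:* Let $h\le(KD)^{1/10}$ and $K\ge h\log_2(KD)$. There is a tree of depth $h$, with equal link capacities and a fixed placement, on which every randomized online algorithm has competitive ratio $\Omega(h\log(KD))$.

*Proof:* See Appendix C. □

*Theorem 5:* On a tree of depth $h$, Algorithm 1 has congestion $O(h\log(hKD))\,\Lambda$. Under (1), it is thus $O(h\log(hKD))$-competitive. This ratio is asymptotically optimal when $h\le(KD)^{1/10}$ and $K\ge h\log_2(KD)$.

*Proof:* Optimality follows from Lemma 4, since $\log(hKD)=O(\log(KD))$ in that range.

For the upper bound, line 10 shortcuts a walk made of tours, exports, returns to the base, and the path from source to destination. Consider the requests routed with one value of $\lambda$.

- An edge is used at $v$ only while it is not hot, so $l_v(e)\le(16\ln Y+1)c(e)$. Each edge lies in at most $H$ subtrees $T_v$.
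- By line 8, the exports over a link $e$ total at most $2c(e)$.
- A half returns with its least traffic over links on which it was exported. Returns therefore add at most $2c(e)$.

By Lemma 3, the last estimate is less than $2\Lambda$, so all estimates sum to less than $4\Lambda$.

Finally, the optimum must carry at least the least traffic of a request over every link between its source and destination. These paths therefore contribute congestion at most $L^*$. In the original capacities, the total congestion is at most
$$4\Lambda\bigl(H(48\ln(50M)+1)+4\bigr)+L^*=O(h\log(hKD))\,\Lambda. \qquad □$$

## V. Results for Specific Topologies

### A. The Baseline Length Function on a Star

In [1], an edge of load $l$ and capacity $c$ has length
$$\gamma^{l/(cL^*)}\bigl(\gamma^{d/(cL^*)}-1\bigr)$$
for a demand $d$, plus a term that is the same for every hop. Here $\gamma>1$ is a constant. We show that this rule depends on the network size even when $L^*$ is known.

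Take a star with $N^2$ thin links of capacity $2$ and one thick link of capacity $2N$. Every leaf hosts the same function, with processing capacity equal to half its link capacity. Issue $N^2+N$ requests with unit demands that start and end at the center. Then $L^*=\delta=1$.

All candidate walks have the same number of hops, and each processor behaves like its link. By convexity, $\gamma^{1/(2N)}-1\le(\gamma^{1/2}-1)/N$. The thick link is therefore strictly preferred until its utilization reaches $\log_\gamma N$. For large $N$ there are enough requests to reach this level, so the ratio is $\Omega(\log m)$.

### B. Fat-Tree Topology

In the three-tier fat-tree [10], the $j$-th aggregation switch of each pod is linked to all edge switches of that pod and to all switches of the $j$-th core group. Endpoints and functions are located at the hosts.

We assume one common capacity for the edge–aggregation links and one for the aggregation–core links, so oversubscription is allowed. Host links and processing capacities are arbitrary.

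Merge all core switches into a root, and merge the aggregation switches of each pod into one node. Add up the capacities of parallel links. The result is a tree of depth $3$. The next lemma is an averaging argument of the kind used for Clos networks [11].

*Lemma 6:* A routing of congestion $U$ on this tree can be converted online into a fat-tree routing of congestion at most $4U+\delta$, in which every segment is a shortest path.

*Proof:* Consider a segment between two pods. For each index $j$, add four numbers. Two are the utilizations of the edge–aggregation links that the segment would use. The other two are the average uplink utilizations of the $j$-th aggregation switches of the two pods.

Averaged over $j$, each of these numbers is the current utilization of a tree link. Hence the least sum is at most $4U$, and we choose an index attaining it. In that core group, choose the switch whose two links to the pods have the least total utilization. This total is also at most $4U$.

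The segment adds at most $\delta$ to each chosen link. A segment between two edge switches of one pod needs only the first two numbers. Host links and processors have the same loads as in the tree. □

*Theorem 7:* Under (1), these fat-trees admit a deterministic $O(\log(KD))$-competitive algorithm. Conversely, let $K\ge\log_2(KD)$, and take a fat-tree with equal link capacities and at least $2(KD)^{1/4}$ hosts. For a suitable placement and ample processing capacities, every randomized algorithm has ratio $\Omega(\log(KD))$ on it.

*Proof:* The lower bound is proved at the end of Appendix C. For the upper bound, merging switches increases neither $L^*$ nor $\delta$. Apply Theorem 5 with $h=3$, followed by Lemma 6. □

On large fat-trees, the optimal ratio is thus $\Theta(\log K)$ for constant $D$, and it rises to $\Theta(K)$ for $D=2^{K/2}$.

### C. Trees of Unrestricted Depth

*Theorem 8:* On every tree, a deterministic online algorithm achieves congestion at most $41KD\Lambda$. On a path with $2^K$ links and a suitable placement, every randomized algorithm has ratio at least $K/2$, even for $D=1$. Under (1), the optimal ratio on trees for constant $D$ is therefore $\Theta(K)$.

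*Proof:* For the lower bound, number the nodes $0,\dots,2^K$. Give each link capacity $2$ and each node ample capacity. Install function $j$ at the multiples of $2^{K-j+1}$.

Choose a uniformly random link $z$, and let $I_j$ be the dyadic interval of length $2^{K-j+1}$ that contains it. For $j=1,\dots,K$, request $j$ has unit demands, needs only function $j$, and starts and ends at the midpoint of $I_j$.

Any valid walk crosses one half of $I_j$ twice. Given the requests so far, that half contains $z$ with probability $1/2$. The expected utilization of $z$ is thus at least $K/2$. The optimum always takes the half without $z$. These halves are disjoint, so $L^*=\delta=1$, and Yao's principle gives the bound.

For the upper bound, we treat each function $f$ separately and scale the capacities by $\lambda$. Every request $i$ that needs $f$ releases a *token* of weight $a_i$ at its source. An edge $e$ is *full* once tokens of total weight at least $c(e)$ have crossed it downward. A vertex is *blocked* if it has no downward path, free of full edges, to the artificial leaf of a host of $f$. These leaves themselves are never blocked.

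A token climbs until it reaches an unblocked node. It then descends along such a path, which selects the host.

Suppose that $\lambda\ge\Lambda$. Since $a_i\le c(e)$, the downward weight on each edge is at most $2c(e)$. To bound the upward weight, consider a moment when a token is at a blocked node $v$. Let $B$ be the maximal connected set of blocked vertices of $T_v$ that contains $v$, and let $C$ be the total capacity of the edges leaving $B$ downward.

The lower end of each such edge is unblocked, so the edge is full. That end has never been blocked, so no token has climbed the edge. Hence weight at least $C$ has left $B$ downward, and none has entered from below.

The tokens released in $B$ weigh at most $C+c(e_v)$, because the optimum must leave $B$ to execute $f$. Weight at most $2c(e_v)$ has entered from above. The weight that climbs $e_v$, including the present token, is therefore at most $3c(e_v)$. If $v$ were the root, the tokens released in $B$ would weigh both at most $C$ and more than $C$. So no token is ever blocked at the root.

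We double $\lambda$ and reset the counters whenever a request has size above $\lambda$, a token is blocked at the root, or an upward weight would exceed $3c(e)$. The estimates again sum to less than $4\Lambda$. The tokens of one function thus have congestion at most $20\Lambda$.

Segment $j$ lies in the union of the paths from the source to $x_j$ and to $x_{j+1}$. Each token's path is therefore charged for two segments, each with traffic at most $Da_i$, and its processor edge for a load of at most $Da_i$. The paths from sources to destinations add congestion at most $DL^*$. The total is at most $40KD\Lambda+DL^*$. □

## VI. Concluding Remarks

Under the single-request assumption, the competitive ratio of service chain routing on trees and three-tier fat-trees is bounded in terms of $K$ and $D$ alone. For constant $D$, the optimal ratio is $\Theta(\log K)$ on large fat-trees, $\Theta(h\log K)$ on trees of depth $h\le K^{1/10}$, and $\Theta(K)$ on trees in general.

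We have not determined the ratio at intermediate depths, or its exact dependence on $D$ for deep trees. The constants in Algorithm 1 are large, and its practical performance remains to be evaluated.

## Appendix

### A. Proof of Lemma 1

Fix an optimal routing. For a half, let $x_0^*$ be its base and let $x_1^*,\dots,x_k^*$ be its optimal hosts. Its segments $0,\dots,k-1$ between these nodes are segments of the optimal routing. No such segment, and no execution of a function, belongs to two halves. Each half makes at most one call at $v$.

Consider a call with record $p$. If all the nodes $x_j^*$ lie in $T_v$, put $q=k$. Otherwise, let $j$ be the least index with $x_{j+1}^*\notin T_v$, and let $q$ be the larger of $p$ and the last record not exceeding $j$. In either case, the reference option uses the hosts $x_{p+1}^*,\dots,x_q^*$, which lie in $T_v$.

Only the second case exports. There $d(q)\le d(j)$, and optimal segment $j$ crosses $e_v$. Hence the exports total at most $c(e_v)$.

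Now consider a nonempty reference tour.

- Its first segment lies in the union of the paths from $x_0^*$ to $v$ and from $x_0^*$ to $x_{p+1}^*$. Each link of the first path carried an export of this half. Each link of the second is crossed by one of the optimal segments $0,\dots,p$. Since $p$ is a record, each of these crossings carries at least $d(p)$.
- Its inner segments are the optimal segments $p+1,\dots,q-1$, and its processing loads are those of the optimum.
- Its last segment is covered, as in the first case, by the exports and by the optimal segments $0,\dots,q-1$. Here we use that $q$ is a record.

Each export and each optimal segment is charged at most twice. The total load on $e$ is thus at most $2\cdot2c(e)+2c(e)=6c(e)$. □

### B. Proof of Lemma 2

We omit the subscript $v$. We write $e'\preceq e$ if $e\in P(e')$, and then say that $e'$ is *below* $e$. This includes $e'=e$.

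The base length does not decrease downward, and $\beta(e)c(e)\ge\mu(e)$. Since the tree has at most $H$ levels of edges, flow conservation gives
$$\sum_e\mu(e)\le HK,\qquad \sum_{e'\preceq e}F_f(e')\le HF_f(e),\qquad \sum_{e'\preceq e}\mu(e')\le H\mu(e). \tag{4}$$

Let $e$ be the processor edge of a host of $f$. As $F_f$ is maximum, it saturates an edge of $P(e)$. Therefore
$$\beta(e)\ge1/\kappa_f. \tag{5}$$

Finally, (3) and $\Phi\le26M$ give
$$\eta:=\sum_{e\text{ hot}}\beta(e)c(e)\le\frac{26M}{Y-1}\le\frac1{3888M^2}. \tag{6}$$

*Step 1: Every function has a short path without hot edges.* Decompose $F_f/\kappa_f$ into a probability distribution on paths from $v$ to the artificial leaves of hosts of $f$. The random path contains a hot edge with probability at most $\sum_{e\text{ hot}}\mu(e)\le\eta\le1/2$.

By (2), (4) and $F_f\le c$,
$$\sum_eF_f(e)\beta(e)\le\sum_{e'}w(e')\sum_{e\preceq e'}F_f(e)\le H\sum_{e'}\mu(e')\le M.$$
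Also, $\sum_eF_f(e)\beta(e)(y(e)-1)\le\Phi\le26M$. The expected sum of $len$ along the path is thus at most $27M/\kappa_f$. Hence some path has no hot edge and has sum at most $54M/\kappa_f$. We call it the *spare path* of $f$.

*Step 2: Choosing the functions to move.* Index the tours by $i$, and let $a_i$ be the least demand of the corresponding request. Let $S_i$ be the union of the paths $P(e)$ over the processor edges $e$ of tour $i$. The tour puts load at least $a_i$ on each edge of $S_i$, so
$$\sum_{i:\,e\in S_i}a_i\le6c(e). \tag{7}$$

If $S_i$ has no hot edge, we leave the tour unchanged and set $\tau_i=0$. Otherwise, let $\tau_i$ be the largest base length of a processor edge of the tour that is below a hot edge. By (2), there is then a hot edge $e\in S_i$ with
$$\tau_i\le\beta(e)+\sum_{e'\in S_i,\ e'\preceq e,\ e'\ne e}w(e').$$
Multiply by $a_i$ and sum over $i$. By (7) and (4),
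$$\sum_ia_i\tau_i\le6\sum_{e\text{ hot}}\bigl(\beta(e)c(e)+(H-1)\mu(e)\bigr)\le6H\eta. \tag{8}$$

Put $Q=6HW$. For a tour with a hot edge, call $e\in S_i$ *light* if $\beta(e)\le\tau_i$. A light edge is *kept* if some processor edge of the tour below it has base length greater than $Q\tau_i$. Otherwise it is *dropped*. We *move* every function whose processor edge is below a dropped edge.

A processor edge of the tour that is below a hot edge is itself light and dropped, so its functions are moved. By (5), every moved function $f$ satisfies
$$1/\kappa_f\le Q\tau_i. \tag{9}$$

*Step 3: The remaining tours.* Form the *skeleton* of a tour by placing its moved functions at $v$, with no processing load. A skeleton uses only edges of $S_i$, and none of them is hot. We claim that the skeletons together load each edge $e$ by at most $7c(e)$.

If $e$ is below a dropped edge of tour $i$, then skeleton $i$ does not use it. If $e$ is neither light nor below a dropped edge, then no edge below $e$ is light. In that case the set of functions executed below $e$ is unchanged, and so is the load on $e$. These two cases contribute at most $6c(e)$ in total.

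In the remaining case, $e$ is kept. Then $S_i$ contains an edge of
$$Z_e=\{e'\preceq e:\ w(e')>Qw(e)\}.$$
Indeed, the path to the processor edge that keeps $e$ contains an edge $e'$ with $w(e')>Q\tau_i\ge Q\beta(e)$. Such an edge cannot belong to $P(e)$, so it lies in $Z_e$.

If $Z_e$ is nonempty, then $w(e)>0$, and (4) gives
$$\sum_{e'\in Z_e}c(e')\le\frac{H\mu(e)}{Qw(e)}=\frac{Hc(e)}Q.$$
By (7), the tours that keep $e$ have $\sum_i a_i\le6Hc(e)/Q=c(e)/W$. Each of their skeletons loads $e$ by at most $Wa_i$. This proves the claim.

The loads of skeleton $i$, summed over all edges, are at most $2HWa_i$. Each edge it uses has base length at most $\sum_{e\in S_i}w(e)$. By (7) and (4), the total length of the skeletons under $\beta$ is at most
$$2HW\sum_e6c(e)w(e)\le12H^2KW=12M.$$
Since $len=\beta+\beta(y-1)$, the claim shows that their total length under $len$ is at most $12M+7\Phi$.

*Step 4: Restoring the moved functions.* Execute each moved function at the host on its spare path. No hot edge is used. Each spare path is charged for the processing demand and the two adjacent traffic demands of its function. For tour $i$, these charges sum to at most $2Wa_i$.

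By Step 1, (9), (8) and (6), the added length is at most
$$2W\cdot54MQ\sum_ia_i\tau_i\le3888H^2W^2M\eta\le M,$$
where we used $HW\le M$. The total length is at most $13M+7\Phi$. □

### C. Proof of Lemma 4 and of the Lower Bound in Theorem 7

*Parameters:* We may assume that $KD$ exceeds a large absolute constant, since otherwise the claim is trivial. Let $r$ be the largest even integer not exceeding $\frac14\log_2(KD)$. Put $\Delta=2^r$ and $R=\lfloor K/(2hr)\rfloor$.

The hypotheses give $R\ge K/(4hr)$. We also have $\Delta^2\le(KD)^{1/2}$ and $2^{r/2}\ge\frac12(KD)^{1/8}$. Since $h\le(KD)^{1/10}$, it follows that
$$RD\ge2h^2r\Delta^2,\qquad 2^{r/2-2}\ge hr+1. \tag{10}$$

*Network:* Take the complete $\Delta$-ary tree of depth $h$, with link capacities $2$ and ample processing capacities. The address of a leaf consists of $h$ blocks of $r$ bits, where block $s$ names the child taken at depth $s$.

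For each bit position and each bit value, create $R$ functions. Install them at all leaves that have this value in this position. This uses $2hrR\le K$ functions.

*Requests:* Choose a uniformly random leaf $z$. There are stages $s=h,h-1,\dots,1$, each with steps $j=1,\dots,r/2$. In step $(s,j)$, the *known* bits of $z$ are its blocks $s+1,\dots,h$ and the first $j$ bits of block $s$. The set of known bits only grows. A leaf *matches* if it agrees with all known bits. Each node $u$ at depth $s-1$ has $2^{r-j}$ matching leaves below it.

In this step, each such $u$ issues requests that start and end at $u$. Each request has *volume* $\varepsilon$, where $1/\varepsilon$ is a large multiple of $\Delta$. Their total volume is $2^{r-j-1}$.

The chain consists of $R$ rounds. Each round contains one function for every known bit, and different rounds use different copies. The first and last traffic demands and all processing demands equal $\varepsilon$. The other traffic demands equal $D\varepsilon$.

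*The Optimum:* In step $(s,j)$, send volume $1$ from $u$ to each matching leaf below $u$ that differs from $z$ in bit $j+1$ of block $s$. Execute each whole chain at its leaf.

Suppose that the link above a node $x$ is used in step $(s,j)$. Then $s$ is the last block in which the address of $x$ differs from that of $z$, and $j+1$ is the first differing bit of that block. Thus $x$ determines the step, the source and the leaf. Each link has load at most $2$, so $L^*\le1$.

In the first step, volume $\Delta/4$ must leave $u$ and return over at most $\Delta+1$ links. Hence $L^*\ge1/8$, and (1) holds for small $\varepsilon$.

*The Online Algorithm:* Fix a deterministic algorithm, and suppose that its congestion after step $(s,j)$ is at most $hr$. Consider the requests issued by $u$ in that step. Those that leave the subtree of $u$ have volume at most $hr$.

Now take a request that stays in the subtree and visits no matching leaf. In any one round, let $x$ be the lowest common ancestor of the leaves used. Every known bit is satisfied by one of these leaves, so the address of $x$ agrees with all known bits that it covers. Thus $x$ is an ancestor of a matching leaf below $u$. It is not itself a leaf, because the request visits no matching leaf.

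Some segment inside the round therefore crosses a link from $x$ to a child, with traffic $D\varepsilon$. There are at most $h\Delta$ possible nodes $x$, and so at most $h\Delta^2$ such links. Each has load at most $2hr$. By (10), the requests of this kind have volume at most
$$\frac{2hr\cdot h\Delta^2}{RD}\le1.$$

Again by (10), volume at least $2^{r-j-1}-(hr+1)\ge2^{r-j-2}$ visits a matching leaf below $u$. This is an average of at least $1/4$ per matching leaf.

The algorithm's choices through step $(s,j)$ depend only on the known bits. Given these bits, $z$ is uniform among the matching leaves. Let $\rho$ be the probability that the final congestion is at most $hr$. Then each step sends expected volume at least $\rho/4$ to $z$, and each unit of volume adds at least $1$ to the utilization of the link of $z$.

There are $hr/2$ steps, so the expected congestion is at least
$$\max\{\rho\,hr/8,\ (1-\rho)hr\}\ge hr/9.$$
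Yao's principle now proves Lemma 4.

*Fat-Trees:* Take $h=1$ and scale all link capacities to $2$. Use $\Delta$ hosts as the leaves. Let $\Delta$ other hosts issue equal shares of the requests of each step, in place of the root. The total volume is less than $\Delta/2$, so the assignment above gives every host link utilization at most $1$.

In the merged tree, the capacity of each link equals the total capacity of the host links below it. The tree congestion is therefore at most $1$, and Lemma 6 gives $L^*\le5$. The links of the issuing hosts give $L^*\ge1/4$, so (1) holds for small $\varepsilon$.

A request that visits no matching host crosses one of the $\Delta$ leaf links with traffic $D\varepsilon$ in every round. The same calculation therefore gives expected congestion at least $r/9$. The competitive ratio is at least $r/45=\Omega(\log(KD))$. □
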